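# Representation Gap beyond Free Actions: How Singular Orbits Govern the Generalization of Equivariant Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Perera et al. (2026) give the equivalent $Jn^{-2/d}$ for the representation gap of an equivariant model trained on $n$ samples, where $d$ is the dimension of the orbit space. They require a free action with orbits of equal volume, which excludes rotations of a sphere and permutations of a point cloud. We determine the asymptotics of the gap for every isometric action on a closed manifold and every power $r>0$ of the distance. For i.i.d. data, the expected gap is equivalent to $Jn^{-\alpha}(\log n)^{k-1}$, where $\alpha$ and $k$ are read off the orbit types. We give necessary and sufficient conditions for the strong law of large numbers and for the central limit theorem, find the order of the variance in all cases, and identify the random limit when the strong law fails. For the squared distance, the $n^{-2/d}$ law holds almost surely for every action with $d\ge2$, and it needs no assumption on the data distribution when $d\ge3$. It is false for i.i.d. data on the rotationally symmetric sphere, where the gap is equivalent to $n^{-2}\log n$.

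## 1 Introduction

An equivariant generative model that memorizes a dataset $\mathbb D$ can produce the whole orbit $G(\mathbb D)$ (Kamb and Ganguli, 2025). Perera et al. (2026) measure the resulting gain by the *representation gap*, the mean squared distance from a fresh sample to the set of outputs. Their main result (Theorem 3 and Proposition 5 there) gives this gap the equivalent $Jn^{-2/d}$ with $d=\dim\Omega/G$. It covers optimal datasets and, in probability, i.i.d. datasets.

That result assumes that $G$ acts freely on the data manifold $\Omega$, that all orbits have the same volume, and that the data have a continuous positive density. However, many symmetries used in learning have points with nontrivial stabilizers. Near an orbit of lower dimension, the density induced on $\Omega/G$ tends to zero, and a random dataset leaves large holes. Such degeneracies can be nested in one another to any depth. We determine their effect exactly.

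**We obtain an asymptotic equivalent for every action and every exponent.** The rate is $n^{-\alpha}(\log n)^{k-1}$. Here $\alpha$ is a minimum over orbit types, and $k$ is the length of the longest chain of types attaining it.

**We characterize when a single dataset follows this law.** Either the equivalent holds almost surely, or the rescaled gap has a non-constant limit built from Poisson processes. An explicit criterion separates the two cases.

**We characterize the fluctuations.** We find the order of the variance for every action, and a necessary and sufficient condition for asymptotic normality.

**We remove all assumptions on the distribution when $r<d$**, and show that this range is optimal. In supervised prediction, we obtain exact worst-case equivalents in place of upper bounds.

## 2 Related work

**Random quantization.** The mean error of an i.i.d. codebook goes back to Zador (1982); see Graf and Luschgy (2000, Section 9). In Euclidean space, Cohort (2004) proves laws of large numbers under an integrability condition on a lower density, and Yukich (2008) proves variance asymptotics and central limit theorems. For nearest-neighbor sums, Penrose and Yukich (2011) treat general densities in $L^1$ when $r<d$. Penrose and Yukich (2013) prove strong laws and central limit theorems on manifolds for densities bounded below. All these results concern the normalization $n^{-r/d}$. We find exactly when this normalization is correct on an orbit space, and what replaces it otherwise.

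**Optimal quantization.** Zador's theorem is known on manifolds (Gruber, 2004) and for a large class of rectifiable measures (Aydın, 2025). Its extension to orbit spaces is routine, and we include it only for comparison.

**Sample complexity under symmetry.** Tahmasebi and Jegelka (2023, 2024) and Chen et al. (2023) bound regression errors and probability divergences in terms of the quotient. The former allow non-free actions, and their rates involve the dimension of the principal part. In our problem the other orbit types can change the rate itself.

**Origins of the methods.** Zeros of a density are known to affect vacancy and spacings in dimension one (Hall, 1984; Deheuvels, 1986). Power-logarithm asymptotics caused by singularities appear in equivariant heat expansions (Brüning and Heintze, 1984) and in singular learning theory (Watanabe, 2009), and induction over slices is a standard device for group actions. Like del Barrio (2015), we write the error as an integral of empty-ball indicators. Our cumulant bound is in the spirit of Janson (1988) and Féray (2018).

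## 3 An illustrative example

**Definition 1 (Representation gap; Perera et al., 2026).** For a data distribution $\mu$ on $\Omega$, a model $f$ with set of outputs $\Omega_f$, and $r>0$, let
$$\mathcal R(\Omega,\Omega_f)=\int_\Omega \operatorname{dist}(y,\Omega_f)^r\,d\mu(y).$$
The default exponent is $r=2$.

Let $\mu$ be uniform on the unit sphere $S^2$, and let $G$ be the rotations about an axis. Perera et al. use this example in their Figure 2, although the two fixed poles place it outside their hypotheses. The quotient is $[0,\pi]$, with density $q(\theta)=\frac12\sin\theta$. For i.i.d. data, the classical constant in front of $n^{-2}$ is $\frac12\int_0^\pi d\theta/q(\theta)$, which is infinite.

A heuristic suggests the correction. The sample closest to a pole lies at distance about $n^{-1/2}$, and cutting the integral there gives $n^{-2}\log n$. On $S^N$ with $G=SO(N)$ and $N\ge3$, the empty polar cap has mass about $1/n$ and radius about $n^{-1/N}$. It contributes $n^{-1-2/N}\gg n^{-2}$, so the gap should depend on a few samples and remain random. Both predictions are cases of the following result.

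**Theorem 1 (Asymptotic gap for any symmetry, informal statement).** *See Theorems 2 and 3.* For every isometric action, the gap of an i.i.d. dataset satisfies
$$\mathbb E\mathcal R_n\sim J\,\frac{(\log n)^{k-1}}{n^{\alpha}}.$$
The same equivalent holds almost surely, unless $k=1$ and an isolated orbit type attains the exponent $\alpha$. The fluctuations are Gaussian, unless this same obstruction occurs for the exponent $2r$.

## 4 Theoretical results

### 4.1 Preliminaries

Let $\Omega$ be a compact connected Riemannian manifold without boundary. Let $G$ be a compact Lie group acting smoothly, isometrically and non-transitively. Compactness of $G$ is no restriction, since passing to the closure of a group of isometries does not change the gap. Write $X=\Omega/G$, with the distance between orbits, and let $\nu$ be the image of $\mu$ in $X$. Except in Theorem 4, $\mu$ has a continuous positive density $p$, which need not be invariant.

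As in Theorem 3 of Perera et al., we consider models with $\Omega_f=G(\mathbb D)$. Let $Z_1,Z_2,\dots\in X$ be the orbits of an i.i.d. sequence with law $\mu$. The gap of the first $n$ samples is
$$\mathcal R_n=\int_X\rho_n^r\,d\nu,\qquad \rho_n(x)=\min_{i\le n}\operatorname{dist}(x,Z_i).$$
The infimum of the gap over datasets of size $n$ is $\mathcal R_n^*$.

**Orbit types.** Choose a point on an orbit $x$. Its stabilizer $H$ acts on the normal space $V$ to the orbit, by the *slice representation*. Let $V^H$ be the subspace of fixed vectors, and set
$$N(x)=\dim V,\qquad a(x)=\dim V^H,\qquad c(x)=N(x)-a(x).$$
Thus $a(x)$ is the dimension of the stratum of $X$ through $x$. We call $x$ *principal* if $c(x)=0$, and *isolated* if $a(x)=0$. The principal points form an open dense manifold $X_0$ of dimension $d=\min N\ge1$. All other points have $a<d$, and finitely many are isolated (Appendix B).

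Let $w(x)$ be the integral of $p$ over the orbit $x$, for the Riemannian volume of that orbit. On $X_0$, it is the density of $\nu$. On $\{a=j\}$, the symbol $dx$ denotes $j$-dimensional Hausdorff measure. The volume of the unit ball of $\mathbb R^j$ is $\omega_j$.

**Critical orbits.** Define
$$\beta_r(x)=\frac{c(x)+r}{N(x)},\qquad \alpha_r=\min_X\beta_r,\qquad \Sigma_1=\{\beta_r=\alpha_r\}.$$
Points of $\Sigma_1$ are *$r$-critical*. Define a decreasing sequence of sets by
$$\Sigma_{l+1}=\{x\in\Sigma_1:\ x\text{ is a limit of points }x'\in\Sigma_l\text{ with }a(x')>a(x)\},\tag{1}$$
and let $k_r=\max\{l:\Sigma_l\neq\emptyset\}\le d+1$. In words, $k_r$ is the length of the longest chain of critical strata, each in the closure of the next.

**Definition 2 (Localized exponent).** The exponent $r$ is *localized* if $k_r=1$ and some $r$-critical point is isolated.

### 4.2 Representation gap for an arbitrary action

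**Theorem 2 (Asymptotic representation gap).** Let $r>0$, $\alpha=\alpha_r$ and $k=k_r$.

1. We have
$$\mathbb E\mathcal R_n\sim J\,\frac{(\log n)^{k-1}}{n^\alpha},\qquad J=\Gamma(1+\alpha)\int_{\Sigma_k}K(x)\,w(x)^{1-\alpha}\,dx\in(0,\infty).\tag{2}$$
The factor $K(x)>0$, given by Eq. 11, depends only on $r$ and the slice representation at $x$.

2. If $r$ is not localized, then $\mathcal R_n/\mathbb E\mathcal R_n\to1$ almost surely and in $L^2$.

3. If $r$ is localized, let $x_i$ be the isolated critical points and $(H_i,V_i)$ their slice representations. Let $\mathcal P_i$ be independent Poisson processes of unit intensity on $V_i$. Then, in distribution,
$$n^\alpha\mathcal R_n\to J+\sum_i w(x_i)^{1-\alpha}(Y_i-\mathbb EY_i),\qquad Y_i=\int_{V_i}\operatorname{dist}(v,H_i\mathcal P_i)^r\,dv.$$
The limit is not constant, so $\mathcal R_n$ has no deterministic equivalent in probability.

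4. In all cases, $n^{r/d}\mathcal R_n^*\to J^*_{d,r}\big(\int_{X_0}w^{d/(d+r)}dx\big)^{(d+r)/d}$, where $J^*_{d,r}$ is Zador's constant.

*Proof outline.* See Propositions 1 and 2 and Appendix C.3. Near each point, $X$ resembles the cone $V/H$. On a cone, scaling reduces the mean gap to a one-dimensional integral of the same quantity at less singular points. That integral converges, diverges logarithmically, or diverges like a power, and induction gives Eq. 2. A variance bound then separates cases 2 and 3.

This gives the exact range of validity of the classical law. Set
$$r_c=\min_{x:\,N(x)>d}\frac{c(x)\,d}{N(x)-d},\qquad\min\emptyset=\infty.$$

**Corollary 1 (Range of the classical law).** We have $r_c>d$. If $r<r_c$, then almost surely
$$n^{r/d}\mathcal R_n\to\Gamma(1+r/d)\,\omega_d^{-r/d}\int_{X_0}w^{1-r/d}dx<\infty.\tag{3}$$
If $r\ge r_c$, then $n^{r/d}\mathcal R_n\to\infty$ in probability.

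For $r=2$, Eq. 3 therefore holds unless $d=1$ and $N_*=\max N\ge2$. In that case:

- if $N_*=2$, then $\mathcal R_n\sim\frac1{8\pi}\big(\sum_{N(x)=2}w(x)^{-1}\big)\,n^{-2}\log n$ almost surely;
- if $N_*\ge3$, then $n^{1+2/N_*}\mathcal R_n$ has a non-constant limit in distribution.

*Proof.* Principal points have $\beta_r=r/d$. A non-principal point has $\beta_r>r/d$ exactly when $cd>r(N-d)$, and $c>N-d$ because $a<d$. Hence $r_c>d$, and $\Sigma_1=X_0$ for $r<r_c$. At $r=r_c$ we have $\alpha=r/d$ and $k\ge2$, since $X_0$ is dense. Beyond $r_c$ we have $\alpha<r/d$. The limit in Theorem 2(3) is almost surely positive (Appendix C.3), so the first claims follow.

If $d=1$, every non-principal point is isolated and has $\beta_2=1+2/N$. When $N=2$, the orbits in the slice are circles. In the notation of Appendix C.1, $\psi(s)=2\pi(s/4\pi)^2$ for small $s$, so Eq. 11 gives $K=1/(16\pi)$. ∎

For a free action $r_c=\infty$. We thus recover the law of Perera et al., with almost sure convergence and without equal orbit volumes. Our proof does not use theirs.

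### 4.3 Fluctuations of the representation gap

**Theorem 3 (Variance and central limit theorem).** For every action and every $r>0$,
$$\operatorname{Var}\mathcal R_n\asymp n^{-1-\alpha_{2r}}(\log n)^{k_{2r}-1}.\tag{4}$$
Moreover, $(\mathcal R_n-\mathbb E\mathcal R_n)/\sqrt{\operatorname{Var}\mathcal R_n}$ converges in distribution to $\mathcal N(0,1)$ if and only if $2r$ is not localized.

*Proof outline.* See Propositions 2 and 3 and Appendix C.4. The $j$-th cumulant is at most a constant times $n^{1-j}$ times the mean gap of exponent $jr$, and this bound is attained for $j=2$. Theorem 2 evaluates these means. If $2r$ is localized, emptying a small ball around an isolated orbit raises the gap by more than a Gaussian limit allows.

### 4.4 Representation gap for an arbitrary distribution

**Theorem 4 (No assumption on the data).** Let $\mu$ be any Borel probability measure on $\Omega$, and let $q$ be the density of the absolutely continuous part of $\nu$ on $X_0$. If $r<d$, then almost surely and in $L^1$,
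$$n^{r/d}\mathcal R_n\to\Gamma(1+r/d)\,\omega_d^{-r/d}\int_{\{q>0\}}q^{1-r/d}dx.$$
For every action and every $r\ge d$, there is a $\mu$ for which this fails even in probability.

*Proof outline.* See Appendix C.5. The mass left uncovered at scale $n^{-1/d}$ concentrates, and covering numbers control the larger scales.

The singular part of $\nu$ disappears from the limit, as in Steele's (1988) theorem on spanning trees.

### 4.5 Supervised prediction and generalization error

Let $\Omega$ now be the input manifold, and take $r=2$. For a target $y$ and a model $f$, both from $\Omega$ to $\mathbb R^{d_{\mathcal Y}}$, the conditional gap and the generalization error are
$$\mathcal R(y,f)=\int\min_{x'}\big[\operatorname{dist}(x,x')^2+|y(x)-f(x')|^2\big]d\mu(x),\qquad\mathcal E(y,f)=\int|y-f|^2d\mu.$$
Theorems 4 and 5 of Perera et al. give upper bounds of order $n^{-2/d}$ in this setting.

**Theorem 5 (Worst-case conditional gap).** For a given dataset, take suprema over all $G$-invariant $L$-Lipschitz pairs $(y,f)$ that agree on the training inputs. Then
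$$\sup\mathcal R(y,f)=c_L\mathcal R_n,\qquad\sup\mathcal E(y,f)=4L^2\mathcal R_n,$$
where $c_L=4L^2/(1+L^2)$ for $L\le1$ and $c_L=1+L^2$ for $L\ge1$. Theorems 2–4 therefore apply to both suprema.

*Proof outline.* See Appendix D. The extremal pair is $\pm L\rho_n$, as is classical in optimal recovery (Sukharev, 1978).

## 5 Worked examples

Table 1 applies Theorems 2 and 3 with $r=2$. The group $SO(j)$ acts on a sphere by rotating $j$ coordinates.

| $\Omega$, $G$ | $d$ | Non-principal $(a,c)$ | $\mathbb E\mathcal R_n$ | $\operatorname{Var}\mathcal R_n$ | Strong law | Gaussian |
|---|---|---|---|---|---|---|
| $S^2$, $SO(2)$ | 1 | $(0,2)$ | $n^{-2}\log n$ | $n^{-4}$ | yes | no |
| $S^3$, $SO(3)$ | 1 | $(0,3)$ | $n^{-5/3}$ | $n^{-10/3}$ | no | no |
| $S^4$, $SO(3)$ | 2 | $(1,3)$ | $n^{-1}$ | $n^{-11/4}$ | yes | yes |
| $(S^2)^2$, $SO(2)^2$ | 2 | $(1,2),(0,4)$ | $n^{-1}$ | $n^{-3}\log^2n$ | yes | yes |
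| $(S^3)^2$, $SO(3)^2$ | 2 | $(1,3),(0,6)$ | $n^{-1}$ | $n^{-8/3}$ | yes | no |
| any action | $\ge4$ | any | $n^{-2/d}$ | $n^{-1-4/d}$ | yes | yes |

*Table 1: Orders of magnitude and limit laws for the squared distance.*

**The sphere.** For the uniform law on $S^2$, both poles have $w=1/(4\pi)$. Hence $\mathcal R_n\sim n^{-2}\log n$ almost surely, with constant one.

**Long chains.** For $(S^2)^d$ with $G=SO(2)^d$, the types are $(a,c)=(d-j,2j)$ for $0\le j\le d$. All are critical at $r=2d$. The gap then has order $n^{-2}(\log n)^d$, so the bound $k_r\le d+1$ is attained.

**Intrinsic dimension estimation.** Perera et al. estimate $d$ from the slope of $\log\mathcal R_n$ against $\log n$. In general that slope is $-\alpha_2$. For $S^N$ with $G=SO(N)$ and $N\ge3$, it corresponds to the dimension $2N/(N+2)$, although $d=1$. In that example, $n$ random samples are worth only about $n^{1/2+1/N}$ optimally placed ones.

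## 6 Conclusion

The dimension of the quotient determines the rate of the optimal gap for every symmetry. For i.i.d. data it does so exactly when $r<r_c$. In general, the orbit types and their incidences determine the rate, the order of the variance, and the validity of the strong law and the central limit theorem. For $r\ge r_c$, choosing the training points improves the rate, and not only the constant.

## A Notations

**Balls and radii.** Let $B(x,t)$ be the open ball of $X$, and let $\Delta$ be the diameter of $X$. For $s>0$ and a Borel set $E$, put
$$m(x,t)=\nu(B(x,t)),\qquad\tau(x,s)=\sup\{t\le\Delta:m(x,t)\le s\},$$
$$A^r_s(E)=\int_E\tau(x,s)^r d\nu(x),\qquad F_r(s)=A^r_s(X),\qquad\mathcal R_n(E)=\int_E\rho_n^r\,d\nu.$$

**Cones.** A *cone* is a quotient $V/H$, where a compact Lie group $H$ acts orthogonally on a Euclidean space $V$ of dimension $N\ge1$. It carries the image $\nu_0$ of Lebesgue measure. The definitions above and those of Section 4.1 apply with $p=1$ and $\Delta=\infty$; we write $m_0$ and $\tau_0$.

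Decompose $V=V^H\oplus W$ orthogonally, with coordinates $(v,y)$, and call $\{y=0\}$ the *axis*. The function $\tau_0$ does not depend on $v$, and for $u>0$,
$$\tau_0(ux,u^Ns)=u\,\tau_0(x,s),\qquad 0<\tau_0(x,s)\le(s/\omega_N)^{1/N}.\tag{5}$$
The upper bound holds because a tube around an orbit contains a ball of the same radius.

**Asymptotics.** Let $\varphi_{\alpha,k}(s)=s^\alpha(\log(1/s))^{k-1}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of $n$, $s$ and the points and radii involved. We write $e^{\pm\varepsilon}$ for a factor in $[e^{-\varepsilon},e^\varepsilon]$. Vague convergence is convergence against continuous compactly supported functions. Cumulants are denoted by $\kappa$.

## B Preliminaries

### B.1 Quoted results

**(Q1) Slice theorem** (Alexandrino and Bettiol, 2015, Chapter 3). Let a compact Lie group $G$ act isometrically on a complete manifold, and let $y_0$ have slice representation $(H,V)$. For small $\delta$, the map $[g,v]\mapsto g\exp_{y_0}v$ is an equivariant diffeomorphism from $G\times_H\{|v|<\delta\}$ onto the $\delta$-tube around $Gy_0$. The distance to $Gy_0$ is $|v|$.

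**(Q2) Principal orbit theorem and Kleiner's lemma** (same reference). The orbits with trivial slice representation have maximal dimension. They form an open dense subset $X_0$ of $X$. This subset is a Riemannian manifold, and its distance is the restriction of that of $X$.

**(Q3) Differentiation of measures** (Federer, 1969, Sections 2.8–2.9). For a finite Borel measure $\lambda$ on a Riemannian $j$-manifold, $\lambda(B(x,t))/(\omega_jt^j)$ has a limit in $(0,\infty]$ as $t\to0$, for $\lambda$-almost every $x$. The limit is the density almost everywhere for the absolutely continuous part, and $\infty$ almost everywhere for the singular part.

**(Q4) Zador's theorem on manifolds** (Gruber, 2004). Let $E$ be a compact subset of a Riemannian $d$-manifold, with positive volume and null boundary. Let $w$ be continuous and positive on $E$. Then
$$n^{r/d}\inf_{|S|=n}\int_E\operatorname{dist}(x,S)^rw\,dx\to J^*_{d,r}\Big(\int_Ew^{d/(d+r)}dx\Big)^{(d+r)/d}.$$

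### B.2 Geometry of the orbit space

**Lemma 1 (Conical charts).** Let $x$ be a point of $X$ or of a cone, with slice representation $(H,V)$. There is a homeomorphism $\Phi$ from a ball around $0\in V/H$ onto the ball of the same radius around $x$. It preserves distances to the center and slice representations. For each $\varepsilon>0$, on a small enough ball, $\Phi$ multiplies distances by $e^{\pm\varepsilon}$ and $\Phi^*\nu=e^{\pm\varepsilon}w(x)\nu_0$. In particular,
$$m(x,t)\sim w(x)\,\omega_{N(x)}t^{N(x)}\qquad(t\to0).\tag{6}$$

*Proof.* We write the proof for $X$; it is the same for a cone. Let $y_0$ lie on $x$, and let $\Phi$ be induced by $\exp_{y_0}$ through (Q1). The point $[e,v]$ has stabilizer $H_v$, and its slice representation is $V/T_v(Hv)$. These are also the stabilizer and slice representation of $v$ under $H$.

Choose an $\operatorname{Ad}(H)$-invariant complement $\mathfrak m$ of the Lie algebra of $H$ in that of $G$. Identify the tangent space at $[g,v]$ with $\mathfrak m\oplus V$, using the curves $[g\exp(t\xi),v+tu]$. The formula $|\xi\cdot y_0|^2+|u|^2$ defines an invariant metric $g_0$ on $G\times_HV$. It equals the given metric along the zero section, so the two are uniformly close on a thin tube.

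Every curve can be written $[g(t),v(t)]$ with $g^{-1}\dot g\in\mathfrak m$. Its $g_0$-length is at least the length of $v(\cdot)$, with equality for constant $g$. The quotient of $g_0$ is therefore exactly $V/H$. For either metric, shortest curves between orbits in the $\delta/4$-tube stay in the $\delta$-tube. This proves the comparison of distances.

For $g_0$, the projection onto $Gy_0$ is a Riemannian submersion with Euclidean fibers. The integral of $\chi p$, for invariant $\chi\ge0$, is thus $\int_{Gy_0}\int_V\chi(v)p([g,v])\,dv$. On a thin tube $p([g,v])/p([g,0])$ is uniformly close to one. This proves the comparison of measures. ∎

At an off-axis point $(v,y)$ of a cone, the slice is a subspace of $V$, and its fixed subspace contains $V^H\oplus\mathbb Ry$. Hence
$$a(v,y)>a(0)\quad\text{and}\quad c(v,y)<c(0)\qquad\text{for }y\ne0.\tag{7}$$
Near $x$, the set $\{a=a(x)\}$ is therefore the image of the axis. It follows that isolated points cannot accumulate, and that $\nu(X\setminus X_0)=0$. Iterating Eq. 7 until $c=0$ shows that $a<d$ at non-principal points.

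**Lemma 2 (Doubling and covering).** The function $m(x,\cdot)$ is continuous, and $m(x,2t)\lesssim m(x,t)$ uniformly. Also $\tau(x,s)\to0$ uniformly as $s\to0$. For $t\le\Delta$, the space $X$ can be covered by $O(t^{-d})$ balls of radius $t$.

*Proof.* Positive level sets of the distance to a closed set are null, because its gradient has norm one almost everywhere outside that set. This gives continuity.

Balls of radius $t$ in $\Omega$ have mass $\asymp\min(t,1)^{\dim\Omega}$, which gives the claim on $\tau$. Take a maximal $t$-separated subset of the orbit $x$. The balls of radius $t/2$ around its points are disjoint and lie in the $t$-tube. Those of radius $3t$ cover the $2t$-tube. This gives doubling.

By Lemma 1 and compactness, it suffices to prove the covering bound for bounded subsets of cones on which $a\le d$. We use induction on $c=c(0)$, the case $c=0$ being Euclidean. If $c\ge1$, then $a=a(0)<d$. By Eq. 7, Lemma 1 and induction, the set $\{|v|\le1,\ 1\le|y|\le2\}$ needs $O(t^{-d})$ balls. By scaling and translation, $\{|v|\le1,\ 2^{-i}\le|y|\le2^{1-i}\}$ needs $O(2^{i(a-d)}t^{-d})$ balls when $2^it\le1$. These numbers sum to $O(t^{-d})$. The remaining part lies in $\{|y|\le2t\}$ and needs $O(t^{-a})$ balls. ∎

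### B.3 From radii to expectations

For $0<t\le\Delta$, we have $\tau(x,s)\ge t$ exactly when $m(x,t)\le s$. So for any positive random variable $\xi$,
$$\mathbb E\,\tau(x,\xi)^r=\int_0^\Delta\mathbb P(\xi\ge m(x,t))\,rt^{r-1}dt.\tag{8}$$
Let $\zeta_n$ be the minimum of $n$ independent uniform variables on $[0,1]$. Since $\mathbb P(\rho_n(x)\ge t)=(1-m(x,t))^n$, we get
$$\mathbb E\mathcal R_n(E)=\mathbb EA^r_{\zeta_n}(E).\tag{9}$$

**Lemma 3 (Averaging).** Let $F\ge0$ be bounded and measurable, with $F=O(\varphi_{\alpha,k})$ at $0$ and $\alpha>0$. If $\xi_n$ is exponential with rate $\theta n$ for a fixed $\theta>0$, then $\mathbb EF(\xi_n)\lesssim\varphi_{\alpha,k}(1/n)$. If moreover $F/\varphi_{\alpha,k}\to L$ at $0$, then $\mathbb EF(\zeta_n)/\varphi_{\alpha,k}(1/n)\to\Gamma(1+\alpha)L$.

*Proof.* For $n\ge3$ and $u>0$, we have $F(u/n)/\varphi_{\alpha,k}(1/n)\lesssim u^\alpha(1+|\log u|)^{k-1}$. This gives the first claim. The density of $n\zeta_n$ is at most $e^{-u/2}$ and tends to $e^{-u}$, so dominated convergence gives the second. ∎

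## C Non-conditional tasks

### C.1 Asymptotic distribution of the gap over the strata

**Proposition 1 (Local law).** Let $U$ be an open subset of $X$ or of a cone. Let $\alpha>0$ satisfy $\beta_r\ge\alpha$ on $U$. Define $\Sigma_l\subset U$ by Eq. 1, starting from $\Sigma_1=U\cap\{\beta_r=\alpha\}$. Let $k\ge1$ satisfy $\Sigma_{k+1}=\emptyset$. Then the measure
$$\mathcal A=\mathbf 1_{\Sigma_k}K\,w^{1-\alpha}dx$$
is locally finite on $U$, and $A^r_s/\varphi_{\alpha,k}(s)\to\mathcal A$ vaguely on $U$ as $s\to0$. Here $K(x)\in(0,\infty)$ depends only on $r$ and the slice representation.

*Proof.* The sets $\Sigma_l$ are defined locally from $a$ and $c$, so the charts of Lemma 1 preserve them. On a cone they are invariant under dilations and under translations along the axis. This has two consequences. First, the hypotheses on $U$ imply the same hypotheses on the whole cone at any $x\in U$. Second, $\mathcal A$ charges every neighborhood of a point of $\Sigma_k$, since $\Sigma_k$ contains the axis of the chart at that point.

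**Step 1: the result for the cones at all $x\in U$ implies the result for $U$.** Fix $\varepsilon>0$ and $x\in U$. For $z$ near $0$ and small $t$, Lemma 1 gives
$$e^{-\varepsilon}w(x)\,m_0(z,e^{-\varepsilon}t)\le m(\Phi z,t)\le e^\varepsilon w(x)\,m_0(z,e^\varepsilon t).$$
By Eq. 5, for small $s$ and uniformly in such $z$,
$$e^{-\varepsilon}\tau_0\big(z,e^{-\varepsilon}s/w(x)\big)\le\tau(\Phi z,s)\le e^\varepsilon\tau_0\big(z,e^\varepsilon s/w(x)\big).$$
Let $\mathcal A_0$ be the limit measure on the cone, and let $\chi\ge0$ be continuous and supported close to $x$. For fixed $\lambda$ we have $\varphi_{\alpha,k}(\lambda s)\sim\lambda^\alpha\varphi_{\alpha,k}(s)$. So the upper and lower limits of $\int\chi\,dA^r_s/\varphi_{\alpha,k}(s)$ both have the form
$$e^{O(\varepsilon)}w(x)^{1-\alpha}\int\chi\circ\Phi\,d\mathcal A_0.$$
Now $\Phi$ preserves $K$ and $\Sigma_k$, and changes Hausdorff measures by $e^{O(\varepsilon)}$. Eq. 6 at $z$ and at $\Phi z$ gives $w(\Phi z)=e^{O(\varepsilon)}w(x)w(z)$. The last display is therefore $e^{O(\varepsilon)}\int\chi\,d\mathcal A$, and this integral is finite. The implied constants depend only on $r$, $\alpha$ and the dimensions. Use a partition of unity and let $\varepsilon\to0$.

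**Step 2: the result for a whole cone.** We use induction on $c=\dim W$, and write $\beta=\beta_r(0)=(c+r)/N$. If $c=0$, then $A_s^r=(s/\omega_N)^{r/N}\nu_0$, and the result holds with $K=\omega_N^{-r/N}$.

Let $c\ge1$, and let $U'$ be the complement of the axis. By Eq. 7, induction and Step 1, the proposition holds on $U'$ for every pair $(\alpha',k')$ satisfying its hypotheses there. Define the positive nondecreasing function
$$\psi(s)=\int_{\{\theta\in W:\,|\theta|=1\}}\tau_0((0,\theta),s)^r\,d\theta\lesssim s^{r/N}.$$
For a bounded Borel set $E\subset V^H$ of Lebesgue measure $|E|$, polar coordinates and Eq. 5 give
$$A^r_s(E\times\{|y|<\eta\})=|E|\int_0^\eta u^{c+r-1}\psi(su^{-N})\,du=\frac{|E|s^\beta}{N}\int_{s\eta^{-N}}^\infty\frac{\psi(z)}{z^{\beta+1}}\,dz.\tag{10}$$
The last integral converges at infinity, since $\beta>r/N$.

*Claim.* For each pair $(\alpha',k')$ as above, $\psi/\varphi_{\alpha',k'}$ has a finite limit at $0$. The limit is positive if the corresponding set $\Sigma_{k'}\subset U'$ is nonempty.

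To see this, test against $\chi_1(v)\chi_2(|y|)$, where both factors are nonnegative, continuous and compactly supported. Choose $\int\chi_1=1$, $\operatorname{supp}\chi_2\subset[1,e^\varepsilon]$ and $\int\chi_2(u)u^{c+r-1}du=1$. The integral against $A_s^r$ lies between $\psi(se^{-N\varepsilon})$ and $\psi(s)$. After division by $\varphi_{\alpha',k'}(s)$, it tends to some $\ell<\infty$. Thus
$$\ell\le\liminf\psi/\varphi_{\alpha',k'}\le\limsup\psi/\varphi_{\alpha',k'}\le e^{N\alpha'\varepsilon}\ell.$$
Since $\varepsilon$ is arbitrary, the limit exists. If $\Sigma_{k'}\ne\emptyset$, then by invariance it contains a point where the test function is positive, so $\ell>0$. This proves the claim.

We now return to $(\alpha,k)$. Let $h$ be the largest $l$ such that $\Sigma_l$ meets $U'$, with $h=0$ if there is none.

*Case $\beta>\alpha$.* The axis is not critical. The claim gives $\psi=O(\varphi_{\alpha,k})$, so by Eq. 10,
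$$\limsup_{s\to0}\frac{A^r_s(E\times\{|y|<\eta\})}{\varphi_{\alpha,k}(s)}\lesssim|E|\,\eta^{N(\beta-\alpha)}.$$
The right side tends to zero with $\eta$. Hence $\mathcal A$ is locally finite near the axis, and the convergence extends from $U'$ to the cone.

*Case $\beta=\alpha$ and $h=0$.* The function $\beta_r$ takes finitely many values, so we can choose $\alpha<\alpha'<\min_{U'}\beta_r$. The claim for $(\alpha',1)$ gives $\psi(z)=O(z^{\alpha'})$. The last integral in Eq. 10 then converges at $0$. So Eq. 10 is equivalent to $K|E|s^\alpha$, with $K=N^{-1}\int_0^\infty\psi(z)z^{-\alpha-1}dz$.

*Case $\beta=\alpha$ and $h\ge1$.* The claim gives $\psi\sim L\varphi_{\alpha,h}$ with $0<L<\infty$. So Eq. 10 is equivalent to $K|E|\varphi_{\alpha,h+1}(s)$, with $K=L/(Nh)$.

In the last two cases the equivalent does not depend on $\eta$. Therefore $A_s^r/\varphi_{\alpha,h+1}(s)$ converges vaguely to $K$ times Lebesgue measure on the axis, where $w=1$. By Eq. 7 and invariance, $\Sigma_{h+1}$ is exactly the axis and $\Sigma_{h+2}=\emptyset$. In particular $k\ge h+1$. If $k=h+1$, the limit just found is $\mathcal A$. If $k>h+1$, both the required limit and $\mathcal A$ vanish. ∎

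The proof gives the following formula for $K$, computed in the cone at the given point:
$$K=\begin{cases}\omega_N^{-r/N}&\text{if }c=0,\\ \int_W\tau_0((0,y),1)^r\,dy&\text{if }c\ge1,\ h=0,\\ \frac1{Nh}\lim_{s\to0}\psi(s)/\varphi_{\alpha,h}(s)&\text{if }c\ge1,\ h\ge1.\end{cases}\tag{11}$$
Taking $U=X$, which is compact, we obtain for every $r>0$
$$F_r(s)\sim\mathcal A(X)\,\varphi_{\alpha_r,k_r}(s),\qquad0<\mathcal A(X)<\infty.\tag{12}$$

### C.2 Cumulants of the representation gap

Let $I_B$ indicate that the set $B$ contains none of $Z_1,\dots,Z_n$. Index the balls $B=B(x,t)$ by $(x,t)\in X\times(0,\Delta]$, with the finite measure $d\Lambda=d\nu(x)\,rt^{r-1}dt$. Then
$$\mathcal R_n(E)=\int_{x\in E}I_B\,d\Lambda.\tag{13}$$

**Lemma 4 (Empty sets).** Let $j\ge2$, and let $B_1,\dots,B_j$ be Borel sets with $m=\max_i\nu(B_i)>0$. If their intersection graph has $b$ connected components, then
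$$|\kappa(I_{B_1},\dots,I_{B_j})|\le C_j\,m^{b-1}e^{-nm/2}.$$

*Proof.* For $S\subset[j]=\{1,\dots,j\}$, let $\lambda_S=n\nu(\bigcup_{i\in S}B_i)$. The cumulant is a sum over the partitions $\pi$ of $[j]$:
$$\kappa=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}(1-\lambda_S/n)^n.$$
Every partition has a block with $\lambda_S\ge nm$. Thus $|\kappa|\le C_je^{-nm}$, which suffices if $2jm>1$.

Suppose $2jm\le1$, so that $1/n\le z_0:=1/(2jnm)$. For complex $|z|\le z_0$, put
$$g_S(z)=\frac{\log(1-z\lambda_S)}z=-\sum_{l\ge1}\frac{z^{l-1}\lambda_S^l}{l}.$$
Let $P(z)$ be the sum above with $e^{g_S(z)}$ in place of $(1-\lambda_S/n)^n$. Then $P$ is holomorphic and $P(1/n)=\kappa$. Since $|z\lambda_S|\le1/2$, we have $\operatorname{Re}g_S\le-\lambda_S/2$, and so $|P|\le C_je^{-nm/2}$. By the Schwarz lemma, it remains to show that $P$ vanishes to order at least $b-1$ at $0$.

Let $\gamma_T=\sum_{S\subset T}(-1)^{|T\setminus S|}g_S$, so that $g_S=\sum_{\emptyset\ne T\subset S}\gamma_T$. In $e^{g_S}$, write each factor with $|T|\ge2$ as $1+(e^{\gamma_T}-1)$ and expand. Grouping the resulting hypergraphs by connected components, and inverting the moment–cumulant relation, gives the Mayer expansion
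$$P=\prod_{i=1}^je^{\gamma_{\{i\}}}\sum_{\mathcal H}\prod_{T\in\mathcal H}(e^{\gamma_T}-1).$$
The sum runs over connected hypergraphs on $[j]$ with edges of size at least two.

Let $b_T$ be the number of components of the intersection graph that meet $T$. We have $\lambda_S=\sum_C\lambda_{S\cap C}$, summed over these components. Each monomial of $\lambda_S^l$ thus depends on $S$ through at most $l$ components. If $l<b_T$, it does not depend on whether some element of $T$ lies in $S$, and its alternating sum vanishes. Hence $e^{\gamma_T}-1=O(z^{b_T-1})$. A connected hypergraph joins all $b$ components, so $\sum_{T\in\mathcal H}(b_T-1)\ge b-1$. ∎

**Proposition 2 (Cumulant bound).** Let $j\ge2$, and let $\xi_n$ be exponential with rate $n/(8j)$. For every Borel set $E$,
$$|\kappa_j(\mathcal R_n(E))|\lesssim n^{1-j}\,\mathbb EA^{jr}_{\xi_n}(E).$$
In particular, $|\kappa_j(\mathcal R_n)|\lesssim n^{1-j}F_{jr}(1/n)$.

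*Proof.* By Eq. 13 and Fubini's theorem, the cumulant is the integral of $\kappa(I_{B_1},\dots,I_{B_j})$ over $j$ balls centered in $E$. Split the integral according to the components of the intersection graph, and to a choice of a ball $B_C$ of largest radius in each component $C$. Lemma 4 bounds the integrand by a constant times
$$n^{1-b}e^{-nm/4}\le n^{1-b}\prod_Ce^{-n\nu(B_C)/(4j)}.$$
Consider a component of size $l$ with $B_C=B(x,t)$. Its other balls have radius at most $t$ and center in $B(x,2jt)$. By doubling, integrating over them gives at most a constant times $(m(x,t)t^r)^{l-1}$. By Eq. 8, the component contributes at most a constant times
$$\int_E\int_0^\Delta e^{-nm(x,t)/(4j)}m(x,t)^{l-1}t^{lr-1}dt\,d\nu(x)\lesssim n^{1-l}\,\mathbb EA^{lr}_{\xi_n}(E).$$
Hölder's inequality gives $\mathbb EA^{lr}_{\xi_n}(E)\le(\mathbb EA^{jr}_{\xi_n}(E))^{l/j}$. The $b$ component sizes sum to $j$, so multiplying the contributions proves the first claim. The second follows from Eq. 12 and Lemma 3. ∎

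**Proposition 3 (Variance).** We have $\operatorname{Var}\mathcal R_n\asymp n^{-1}F_{2r}(1/n)$ as $n\to\infty$.

*Proof.* The upper bound is Proposition 2. For the lower bound, put $e_B=\mathbf 1_B-\nu(B)$. Expand $I_B=\prod_i(1-\nu(B)-e_B(Z_i))$ and integrate against $\Lambda$. Terms indexed by different subsets of $\{1,\dots,n\}$ are orthogonal (this is the Hoeffding decomposition). Keeping only the pairs gives
$$\operatorname{Var}\mathcal R_n\ge\binom n2\|\Theta^\circ\|^2,\qquad\Theta^\circ(z,z')=\int(1-\nu(B))^{n-2}e_B(z)e_B(z')\,d\Lambda.$$
All norms are in $L^2(\nu)$ or $L^2(\nu\otimes\nu)$. Define
$$\Theta(z,z')=\int_{B\ni z,z'}(1-\nu(B))^{n-2}d\Lambda,\qquad\bar\Theta(z)=\int\Theta(z,z')\,d\nu(z').$$
Then $\Theta^\circ$ is $\Theta$ centered in each variable, so $\|\Theta^\circ\|^2\ge\|\Theta\|^2-2\|\bar\Theta\|^2$.

Let $u=\tau(z,1/n)$. By Lemma 2, $m(z,u)=1/n$, and $3u\le\Delta$ for large $n$. If $x,z'\in B(z,u)$ and $2u\le t\le3u$, then $B(x,t)$ contains $z$ and $z'$, and has mass $O(1/n)$. Hence $\Theta(z,z')\gtrsim u^r/n$ for $z'\in B(z,u)$. This gives $\|\Theta\|^2\gtrsim n^{-3}F_{2r}(1/n)$.

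If $z\in B(x,t)$, then $m(x,t)\asymp m(z,t)$ by doubling. So for some $\theta>0$, with $\xi_n$ exponential of rate $\theta n$,
$$\bar\Theta(z)\lesssim\int_0^\Delta m(z,t)^2e^{-2\theta nm(z,t)}rt^{r-1}dt\lesssim n^{-2}\,\mathbb E\tau(z,\xi_n)^r.$$
Jensen's inequality, Eq. 12 and Lemma 3 give $\|\bar\Theta\|^2\lesssim n^{-4}F_{2r}(1/n)$. This is negligible compared with $\|\Theta\|^2$. ∎

Proposition 3 and Eq. 12 prove Eq. 4.

### C.3 Proof of Theorem 2

**Part 1** follows from Eq. 9, Eq. 12 and Lemma 3.

**Part 2.** At every point,
$$1+\beta_{2r}=2\beta_r+a/N.\tag{14}$$
If no $r$-critical point is isolated, then $1+\alpha_{2r}>2\alpha$. By Eqs. 2 and 4, $\operatorname{Var}\mathcal R_n/(\mathbb E\mathcal R_n)^2$ then decays like a power of $n$.

Otherwise $1+\alpha_{2r}=2\alpha$, and all $2r$-critical points are isolated, so $k_{2r}=1$. The ratio then has order $(\log n)^{-2(k-1)}$. Here $k\ge2$, because $r$ is not localized.

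In both cases the ratio is $O((\log n)^{-2})$, which gives convergence in $L^2$. It is summable along $n_i=\lceil(1+\varepsilon)^i\rceil$, so $\mathcal R_{n_i}/\mathbb E\mathcal R_{n_i}\to1$ almost surely. The sequence $\mathcal R_n$ is nonincreasing, and $\mathbb E\mathcal R_{n_i}/\mathbb E\mathcal R_{n_{i+1}}\to(1+\varepsilon)^\alpha$. Interpolating, and letting $\varepsilon\to0$ along a sequence, proves the claim.

**Part 3.** All the $x_i$ have the same $N$, and $\alpha=1+r/N$. By Eqs. 5, 8 and 11, $\mathbb EY_i=\Gamma(1+\alpha)K(x_i)<\infty$. Any given ball of $V_i$ centered at $0$ is empty with positive probability. So $Y_i$ is unbounded, and hence not constant.

Put $w_i=w(x_i)$. Since $\Sigma_2=\emptyset$, we can choose balls $B_i=B(x_i,\delta)$ with disjoint closures that contain no other critical point. Let $E=X\setminus\bigcup_iB_i$. The boundaries of these sets are $\mathcal A$-null. Proposition 1, Eq. 9 and Lemma 3 give
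$$n^\alpha\mathbb E\mathcal R_n(B_i)\to w_i^{1-\alpha}\mathbb EY_i,\qquad n^\alpha\mathbb E\mathcal R_n(E)\to J':=J-\sum_iw_i^{1-\alpha}\mathbb EY_i\ge0.\tag{15}$$

*Away from the $x_i$.* On $U=X\setminus\{x_i\}_i$, Eq. 14 shows that $\alpha'=\min_U\beta_{2r}$ satisfies $1+\alpha'>2\alpha$. As $E$ is compact in $U$, Proposition 1 gives $A_s^{2r}(E)=O(\varphi_{\alpha',d+1}(s))$. By Proposition 2 and Lemma 3, $\operatorname{Var}\mathcal R_n(E)=o(n^{-2\alpha})$. So $n^\alpha\mathcal R_n(E)\to J'$ in probability.

*Near $x_i$.* Let $\lambda_i=(nw_i)^{-1/N}$. Pull the sample back by the chart at $x_i$, and dilate by $1/\lambda_i$. On a fixed ball of the cone, each sample point has density $(1+o(1))/n$ with respect to $\nu_0$, uniformly. The restricted samples thus converge in total variation, jointly in $i$, to independent Poisson processes of intensity $\nu_0$. These are the images of the $\mathcal P_i$. The distortion of distances tends to one.

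Fix $L$. If there is a point within distance $L'\ge L$ of the origin, the nearest-point distances on $\{|v|<L\}$ depend only on points within distance $3L'$. The limiting probability of this event tends to one as $L'\to\infty$. Moreover $w_i\lambda_i^{N+r}=w_i^{1-\alpha}n^{-\alpha}$. Hence, jointly in distribution,
$$n^\alpha\mathcal R_n(B(x_i,L\lambda_i))\to w_i^{1-\alpha}Y_i^L,$$
where $Y_i^L$ is the integral defining $Y_i$, restricted to $|v|<L$. By Fatou's lemma and Eq. 15,
$$\limsup_n n^\alpha\,\mathbb E\mathcal R_n\big(B_i\setminus B(x_i,L\lambda_i)\big)\le w_i^{1-\alpha}\,\mathbb E(Y_i-Y_i^L).$$
This tends to zero as $L\to\infty$. Therefore $n^\alpha\mathcal R_n\to J'+\sum_iw_i^{1-\alpha}Y_i$ in distribution. This is the stated limit, and it is almost surely positive.

**Part 4.** Let $E_\eta=\{x:\operatorname{dist}(x,X\setminus X_0)\ge\eta\}$, with $E_\eta=X$ if $X_0=X$. For small $\eta$, (Q4) applies to $E_\eta$ in the manifold $X_0$. By (Q2), allowing centers in $X$ does not change the infimum. Restricting the gap to $E_\eta$ and letting $\eta\to0$ gives the lower bound.

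For the upper bound, spend $\lfloor\varepsilon n\rfloor$ points on a net of $X$ of mesh $O((\varepsilon n)^{-1/d})$, using Lemma 2. Place the others as in (Q4) for $E_\eta$. The complement of $E_\eta$ contributes $O((\varepsilon n)^{-r/d}\nu(X\setminus E_\eta))$. Let $n\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. A net alone shows that the limit is finite. ∎

### C.4 Proof of Theorem 3

Eq. 4 was proved above. Let $\sigma_n^2=\operatorname{Var}\mathcal R_n$ and $T_n=(\mathcal R_n-\mathbb E\mathcal R_n)/\sigma_n$.

**Sufficiency.** For $j\ge3$, Proposition 2 and Eqs. 4 and 12 give
$$|\kappa_j(T_n)|\lesssim n^{-\delta_j}(\log n)^{k_{jr}-1-j(k_{2r}-1)/2},\qquad\delta_j=j-1+\alpha_{jr}-\tfrac j2(1+\alpha_{2r}).$$
At every point,
$$j-1+\beta_{jr}=\tfrac j2(1+\beta_{2r})+\big(\tfrac j2-1\big)\,a/N.$$
If no $2r$-critical point is isolated, then $\delta_j>0$. Otherwise $\delta_j=0$ and all $jr$-critical points are isolated, so $k_{jr}=1$. In that case $k_{2r}\ge2$, because $2r$ is not localized. Either way $\kappa_j(T_n)\to0$ for all $j\ge3$, and the method of moments gives the Gaussian limit.

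**Necessity.** Suppose $2r$ is localized. Let $x_0$ be an isolated $2r$-critical point, and $N=N(x_0)$. Eq. 4 gives $\sigma_n\asymp n^{-1-r/N}$.

Fix a large $L$, and let $B_0=B(x_0,u)$ have mass $L/n$. By Eq. 6, $u\asymp(L/n)^{1/N}$ for large $n$. Implied constants here do not depend on $L$. Let $O$ be the event that $B_0$ is empty, so that $\mathbb P(O)\to e^{-L}$. We bound from below
$$\mathbb E[\mathcal R_n\mid O]-\mathbb E\mathcal R_n=\int\big(\mathbb E[I_B\mid O]-\mathbb EI_B\big)\,d\Lambda.$$

Consider first the balls $B(x,t)$ with $x\in B(x_0,u/2)$ and $u/4\le t\le u/2$. They lie in $B_0$ and, by doubling, have mass $\gtrsim L/n$. For large $L$ the integrand is at least $1/2$ on them. Their contribution is $\gtrsim u^rL/n\gtrsim L^{1+r/N}\sigma_n$.

For any ball of mass $b$, and $n\ge2L$, convexity gives
$$\mathbb E[I_B\mid O]\ge\Big(1-\frac b{1-L/n}\Big)_+^n\ge(1-b)^n-2Lb(1-b)^{n-1}.$$
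We have $b(1-b)^{n-1}\lesssim n^{-1}e^{-nb/4}$. By Eq. 8 and Lemma 3, the total negative contribution is $O(Ln^{-1}F_r(1/n))$. This is $o(\sigma_n)$ for fixed $L$, since $F_r(1/n)\le F_{2r}(1/n)^{1/2}\asymp n^{1/2}\sigma_n$. Thus
$$\liminf_n\mathbb E[T_n\mid O]\gtrsim L^{1+r/N}.\tag{16}$$

Assume that $T_n$ converges to a standard Gaussian $T$. Since $\mathbb ET_n^2=1$, we have $\mathbb E(T_n-y)_+\to\mathbb E(T-y)_+\le e^{-y^2/2}$ for $y\ge0$. Also $\mathbb E[T_n\mid O]\le y+\mathbb E(T_n-y)_+/\mathbb P(O)$. Taking $y=\sqrt{2L}$ gives $\limsup_n\mathbb E[T_n\mid O]\le\sqrt{2L}+1$. This contradicts Eq. 16 for large $L$. ∎

### C.5 Proof of Theorem 4

We use only the metric consequences of Lemmas 1 and 2, obtained with constant $p$. In particular, doubling implies that a $t$-separated subset of a ball of radius $t$ has boundedly many points.

Let $M_n(t)=\nu\{\rho_n\ge t\}$. Then
$$n^{r/d}\mathcal R_n=\int_0^\infty M_n(un^{-1/d})\,ru^{r-1}du.\tag{17}$$

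**Mean at a fixed scale.** The set $X\setminus X_0$ is a countable union of bi-Lipschitz images of Euclidean balls of dimension less than $d$. Applying (Q3) in these balls gives $m(x,t)/t^d\to\infty$ for $\nu$-almost every $x\notin X_0$. With (Q3) on $X_0$ and bounded convergence, we get for $u>0$
$$\mathbb EM_n(un^{-1/d})=\int\big(1-m(x,un^{-1/d})\big)^nd\nu(x)\to M(u):=\int_{X_0}e^{-\omega_dqu^d}q\,dx.$$
By Fubini's theorem, $\int_0^\infty M(u)ru^{r-1}du$ is the limit in the theorem.

**Concentration at a fixed scale.** Let $t=un^{-1/d}$ and $E_n=\{x:m(x,t)\le n^{-3/4}\}$. The contribution of $X\setminus E_n$ to $M_n(t)$ has mean at most $e^{-n^{1/4}}$, so it tends to zero almost surely.

For every $z$, the set $E_n\cap B(z,t)$ is covered by boundedly many balls of radius $t$ centered in $E_n$. Moving one sample thus changes the contribution of $E_n$ by $O(n^{-3/4})$. By McDiarmid's inequality, it deviates from its mean by $\varepsilon$ with probability at most $2\exp(-\varepsilon^2n^{1/2}/C)$.

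So almost surely $M_n(un^{-1/d})\to M(u)$ for all rational $u>0$. By monotonicity and the continuity of $M$, this holds for all $u>0$. The part $u\le L$ of Eq. 17 therefore converges almost surely, for every $L$.

**Large scales.** For $t\le\Delta$, partition $X$ into $Q\lesssim t^{-d}$ Borel cells of diameter less than $t$. Then $M_n(t)$ is at most the total mass of the empty cells. Since $b(1-b)^n\le1/n$, we get $\mathbb EM_n(t)\le Q/n$. A union bound over sets of cells gives
$$\mathbb P\big(M_n(t)>(Q+3\log n)/n\big)\le2^Qe^{-Q-3\log n}\le n^{-3}.$$
Apply this to the $O(\log n)$ radii $2^in^{-1/d}\le\Delta$ with $i\ge0$. Almost surely, for large $n$, we have $M_n(t)\lesssim(t^{-d}+\log n)/n$ throughout $[n^{-1/d},\Delta]$. For $r<d$ and $L\ge1$, the part $u>L$ of Eq. 17 is then $O(L^{r-d}+n^{r/d-1}\log n)$. This proves almost sure convergence.

The bound $\mathbb EM_n(un^{-1/d})\lesssim\min(1,u^{-d})$ gives convergence of the means to the same finite limit. Scheffé's lemma then gives convergence in $L^1$.

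**Failure for $r\ge d$.** In a chart of $X_0$, choose for each $j\ge1$ a $2t_j$-separated set $S_j$ of $8^j$ points, with $t_j\asymp8^{-j/d}$. Let $\nu=\sum_j16^{-j}\sum_{x\in S_j}\delta_x$, and lift it to a probability measure $\mu$ on $\Omega$. Then $q=0$.

Take $n=16^j$, and consider the disjoint balls $B(x,t_j)$ for $x\in S_j$. At most a quarter of them meet $\bigcup_{i<j}S_i$. The layers $i\ge j$ have total mass $2\cdot8^j/n$, so at most a quarter of the balls receive more than $8/n$ from them. At least half of the balls thus have mass at most $8/n$, and each of those is empty with probability at least $e^{-16}$.

With probability bounded below, a fixed positive fraction of the balls is therefore empty. On that event $n^{r/d}\mathcal R_n\gtrsim n^{r/d}2^{-j}t_j^r\asymp2^{j(r/d-1)}\ge1$. So $n^{r/d}\mathcal R_n$ does not tend to zero in probability. ∎

## D Conditional tasks

*Proof of Theorem 5.* View $\rho_n$ as an invariant $1$-Lipschitz function on $\Omega$. Fix $x$, and write $\rho=\rho_n(x)$. By invariance, $y=f$ at a point of $G(\mathbb D)$ nearest to $x$. Let $x'$ lie at distance $u\rho$ from $x$ on a shortest geodesic to that point, with $0\le u\le1$. Then $|y(x)-f(x')|\le L(2-u)\rho$.

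Taking $u=0$ gives $\mathcal E\le4L^2\mathcal R_n$. Minimizing over $u$ gives $\mathcal R(y,f)\le c_L\mathcal R_n$, because
$$c_L=\min_{0\le u\le1}\big[u^2+L^2(2-u)^2\big].$$

Conversely, take a unit vector $e$, and let $y=L\rho_ne$ and $f=-y$. These functions are invariant and $L$-Lipschitz, they agree on the training inputs, and $\mathcal E=4L^2\mathcal R_n$. If $\rho>0$ and $\operatorname{dist}(x,x')=u\rho$, then $\rho_n(x')\ge(1-u)_+\rho$. The cost of $x'$ is thus at least
$$\big[u^2+L^2(1+(1-u)_+)^2\big]\rho^2\ge c_L\rho^2.$$
Both bounds are attained. ∎

## E Limitations

**Model assumption.** As in the theorem we extend, the identity $\Omega_f=G(\mathbb D)$ is a hypothesis. We do not study when training achieves it, and we report no experiments.

**Geometric assumptions.** The manifold is compact and has no boundary, although its quotient may have both boundary and singularities.

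**Fluctuations.** Theorem 3 gives the order of the variance but not its leading constant. When $2r$ is localized and $r$ is not, we exclude a Gaussian limit without identifying the limit law.

**Supervised prediction.** Theorem 5 concerns invariant functions, and the worst-case pair depends on the dataset. A fixed smooth target may be learned faster.
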